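\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Up}{\mathcal{U}}
\newcommand{\Lmax}{\mathcal{L}_{\max}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cost}{\mathrm{Cost}}

\title{A simpler framework for Lower and Upper bounded Clusterings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many applications of clustering need clusters that are neither too small nor too large. Gupta, Grover and Dabas showed that, when one of the two bounds is uniform, it is enough to handle each bound separately. A $\gamma$-approximation for the lower bounds and an $\alpha$-approximation with violation $\beta$ in the upper bounds together give a $(7\alpha+2\gamma)$-approximation that meets the lower bounds and has violation $\beta+1$. We give a short proof of this theorem. A single greedy loop replaces their dependency graph, cycle breaking, topological ordering and reservation of clients, and the factor improves to $3\alpha+2\gamma$.

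One further step recovers their sharper result for the case in which each upper bound is at least twice the lower bound. For $k$-Center and $k$-Supplier, our solution then has no violation beyond $\beta$.

\medskip
\noindent\textbf{Keywords:} Balanced Clustering, $k$-Median, $k$-Center, Facility Location, Approximation Algorithms.
\end{abstract}

\section{Introduction}

In center-based {\em clustering}, we open some facilities in a metric space and assign every client to one of them. The $k$-Median problem (kM) allows $k$ facilities and charges the total distance of the clients from their facilities. Facility Location (FL) charges for each open facility instead of limiting their number, and $k$-Facility Location (kFL) does both. The $k$-Supplier problem (kS) allows $k$ facilities and charges only the largest distance. In $k$-Center (kC), moreover, the candidate facilities are the clients themselves.

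None of these objectives controls the sizes of the clusters. Yet a small cluster may reveal the identity of its members, and a large one may exceed what its facility can serve. Each facility $i$ is therefore given a lower bound $\Lo_i$ and an upper bound $\Up_i\ge\Lo_i$ on the number of clients it serves if opened. The prefixes L, U and LU indicate which bounds are imposed. A solution has {\em violation} $\beta\ge1$ if every facility $i$ serves at most $\beta\Up_i$ clients.

Gupta, Grover and Dabas~\cite{GGD} reduced the LU problems to problems with one-sided bounds. We give a simpler proof of their main result, in the following form. It contains both Theorem~1 (uniform lower bounds) and Theorem~2 (uniform upper bounds) of their paper.

\begin{theorem}\label{main}
Let P be one of kM, kFL, FL, kS and kC. Let Q be FL in the first three cases, and P in the last two. Suppose that we have an $\alpha$-approximation with violation $\beta$ for upper bounded P, and a $\gamma$-approximation for lower bounded Q. Then lower and upper bounded P, with either of the bounds uniform, has a polynomial time $(3\alpha+2\gamma)$-approximation that respects the lower bounds and has violation $\beta+1$. The given algorithm for the uniform bound only needs to handle uniform instances.
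\end{theorem}

The same construction yields Theorems~3 and~4 of~\cite{GGD}, which assume a gap between the bounds, and strengthens them for kS and kC. Table~\ref{comparison} compares the guarantees.

\begin{theorem}\label{gap}
In the setting of Theorem~\ref{main}, suppose also that $2\Lo_i\le\Up_i$ for every facility $i$. The following can be obtained in polynomial time, respecting the lower bounds.
\begin{enumerate}
\item[(i)] For LUkM, LUkFL and LUFL, and any $\epsilon>0$: approximation factor $3\alpha+2\gamma+\frac{\alpha+\gamma}{2\epsilon}$ with violation $\beta+\epsilon$.
\item[(ii)] For LUkS and LUkC: approximation factor $3\alpha+2\gamma$ with violation $\beta$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{\textbf{Gupta et al.~\cite{GGD}}} & \multicolumn{2}{c|}{\textbf{This paper}}\\ \cline{2-5}
\textbf{Setting} & Factor & Violation & Factor & Violation\\ \hline
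Theorem~\ref{main} & $7\alpha+2\gamma$ & $\beta+1$ & $3\alpha+2\gamma$ & $\beta+1$\\ \hline
Theorem~\ref{gap}(i) & $O(\alpha+\gamma)/\epsilon$ & $\beta+\epsilon$ & $3\alpha+2\gamma+\frac{\alpha+\gamma}{2\epsilon}$ & $\beta+\epsilon$\\ \hline
Theorem~\ref{gap}(ii) & $O(\alpha+\gamma)/\epsilon$ & $\beta+\epsilon$ & $3\alpha+2\gamma$ & $\beta$\\ \hline
\end{tabular}
\caption{Guarantees when one of the bounds is uniform.}
\label{comparison}
\end{table}

An et al.~\cite{An} approximate UkS within $11$ and UkC within $9$, for general upper bounds and with $\beta=1$. Ahmadian and Swamy~\cite{AS16} approximate LkS and LkC within $3$, for general lower bounds. Substituting these values in Theorem~\ref{gap}(ii) answers a special case of a question from the conclusion of~\cite{GGD}.

\begin{corollary}\label{true}
With a uniform upper bound $\Up$ and arbitrary lower bounds $\Lo_i\le\Up/2$, LUkS has a $39$-approximation and LUkC has a $33$-approximation that violate neither bound.
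\end{corollary}

\subsection{Related Work}

Constant factors for LFL are due to Svitkina~\cite{Svitkina} and Ahmadian and Swamy~\cite{AS12} for uniform lower bounds, and to Li~\cite{Li} for general ones. For UkM with general upper bounds, Demirci and Li~\cite{DL} obtain a constant factor with violation $1+\epsilon$, and Dai and Li~\cite{DaiLi} recently gave a simpler algorithm of this kind. Arutyunova and Schmidt~\cite{ArS} approximate LkM by combining an LFL solution with an unconstrained kM solution, using the nesting technique of Lin et al.~\cite{Lin}. That technique merges whole clusters, so it does not control their sizes from above.

With bounds on both sides, Friggstad et al.~\cite{FRS} approximate FL while violating both bounds. For uniform lower bounds, Ding et al.~\cite{Ding} and R\"osner and Schmidt~\cite{RS} approximate kC and kS without any violation. The latter also begin with an upper bounded solution and repair its small clusters.

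The closest work is~\cite{GGD}. A combination algorithm for $k$-Median was also published by Dabas et al.~\cite{EL}, under the name of equitable load clustering. We know that article only from its abstract, and our comparisons of proofs and constants refer to~\cite{GGD}.

We take three ideas from~\cite{GGD}: the two relaxed instances, the grouping of facilities into stars that are swept from the outside in, and the reopening of a facility at a $1/\epsilon$ loss in Section~\ref{secgap}. Switching elements one at a time from one assignment to another, in order to fill deficits, is a classical argument for linking theorems such as that of Mendelsohn and Dulmage~\cite{MD}. Our contribution is the rule that decides when to switch, and the observation that the sweep then needs no other preparation.

\subsection{High Level Idea}

Let $AS_1$ be a solution that meets the lower bounds, and let $AS_2$ be one that meets the upper bounds up to the factor $\beta$. Attach each facility of $AS_2$ to the nearest facility of $AS_1$, its {\em hub}. This forms stars. The small clusters of $AS_2$ in a star can be merged cheaply, from the outside in, and the remainder can go to the hub. The hub may then need some of its own clients from $AS_1$ to reach its lower bound. The difficulty is that another star may already have used them. In~\cite{GGD}, these conflicts are recorded in a weighted digraph, $AS_1$ is rerouted until the digraph has no cycles other than loops, and the stars are processed in topological order, each reserving clients for its hub.

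We let the hubs take their clients {\em before} anything is merged. Starting from $AS_2$, a hub pulls one of its own clients whenever both the hub and some facility attached to it are below their lower bounds. A pull may create a deficit in another star and so cause further pulls. This is harmless, because no client is pulled twice. When the pulls stop, every hub that is needed meets its lower bound, and the stars can be swept independently. A new hub is used only if its star has a small cluster, and the sweep always closes the first such cluster. Hence the number of open facilities does not grow.

\subsection{Organisation of the Paper}

Theorem~\ref{main} is proved in Section~\ref{secmain} and Theorem~\ref{gap} in Section~\ref{secgap}. Neither proof relies on any outside result. Section~\ref{secend} discusses what remains open.

\section{Framework for Clustering with Both Bounds}\label{secmain}

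\noindent{\bf Problem Definitions:}
An instance $I$ has clients $\Cl$, facilities $\F$, a metric $c$ on $\F\cup\Cl$ and an integer $k$. Each facility $i$ has an opening cost $f_i\ge0$ and integer bounds $0\le\Lo_i\le\Up_i$. A solution is a set $\F'\subseteq\F$ of open facilities together with an assignment $\sigma:\Cl\to\F'$. The {\em load} of $i$ is $|\sigma^{-1}(i)|$. The solution is feasible if $|\F'|\le k$ and the load of each $i\in\F'$ lies in $[\Lo_i,\Up_i]$. There are two kinds of objective.
\begin{itemize}
\item {\bf LUkFL} minimises $\sum_{i\in\F'}f_i+\sum_{j\in\Cl}c(j,\sigma(j))$. {\bf LUkM} is the case $f\equiv0$, and {\bf LUFL} is the case $k=|\F|$.
\item {\bf LUkS} minimises $\max_{j\in\Cl}c(j,\sigma(j))$. {\bf LUkC} is the case $\F=\Cl$.
\end{itemize}
Write $\Lmax=\max_{i\in\F}\Lo_i$. If either bound is uniform, then
\begin{equation}\label{uniform}
\Lmax\le\Up_v\qquad\text{for all }v\in\F .
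\end{equation}
This is all that the proof of Theorem~\ref{main} needs from uniformity.

Let $I$ be a feasible instance with optimum $\OPT$. Form $I_1$ by removing the upper bounds and, for the sum objectives, the limit $k$. Form $I_2$ by removing the lower bounds. The two given algorithms return solutions $AS_1=(\F_1,\sigma_1)$ for $I_1$ and $AS_2=(\F_2,\sigma_2)$ for $I_2$. Both instances are relaxations of $I$, so
\begin{equation}\label{relax}
\Cost(AS_1)\le\gamma\,\OPT,\qquad \Cost(AS_2)\le\alpha\,\OPT .
\end{equation}
Also $|\sigma_1^{-1}(i)|\ge\Lo_i$ for $i\in\F_1$, $|\sigma_2^{-1}(v)|\le\beta\Up_v$ for all $v$, and $|\F_2|\le k$. For a client $j$, put $c_1(j)=c(j,\sigma_1(j))$ and $c_2(j)=c(j,\sigma_2(j))$.

\subsection{Combining $AS_1$ and $AS_2$}

Call the facilities of $\F_1$ {\em hubs}, and those of $\F_2\setminus\F_1$ {\em leaves}. For $y\in\F_2$, let $\eta(y)$ be a hub nearest to $y$, with $\eta(y)=y$ if $y$ is itself a hub. The {\em leaves of} a hub $i$ are the leaves $y$ with $\eta(y)=i$. Algorithm~\ref{combine} maintains one assignment $\sigma$. A facility $v$ is {\em short} if its load under the current $\sigma$ is less than $\Lo_v$; this load may be zero.

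\begin{algorithm}[ht]
\DontPrintSemicolon
$\sigma\gets\sigma_2$\;
\While{there is $y\in\F_2$ such that $y$ and $\eta(y)$ are both short}{
  {\em Pull:} choose a client $j$ with $\sigma_1(j)=\eta(y)\ne\sigma(j)$, and set $\sigma(j)\gets\sigma_1(j)$\;
}
\ForEach{hub $i$}{
  list the short leaves of $i$ as $y_1,\dots,y_l$, farthest from $i$ first, and put $y_{l+1}=i$\;
  \For{$t=1$ \KwTo $l$}{
    {\em Push:} if $y_t$ is still short, move all its clients to $y_{t+1}$\;
  }
}
open exactly the facilities of positive load, and return them with $\sigma$\;
\caption{Constructing $AS_I$}
\label{combine}
\end{algorithm}

\begin{lemma}\label{comb}
Algorithm~\ref{combine} runs in polynomial time and returns a solution $AS_I=(\F_I,\sigma_I)$ with $\F_I\subseteq\F_1\cup\F_2$ such that
\begin{enumerate}
\item[(a)] $|\F_I|\le|\F_2|$;
\item[(b)] every $v\in\F_I$ has load at least $\Lo_v$;
\item[(c)] every $v\in\F_I$ has load at most $\beta\Up_v+\Lmax$;
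\item[(d)] $c(j,\sigma_I(j))\le2c_1(j)+3c_2(j)$ for every client $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
A client to pull always exists, because $\sigma_1$ gives the hub $\eta(y)$ at least $\Lo_{\eta(y)}$ clients and $\sigma$ gives it fewer. Each pull makes $\sigma$ agree with $\sigma_1$ on one more client, so there are at most $|\Cl|$ pulls and the running time is polynomial. Clients are only ever assigned to hubs and leaves, so $\F_I\subseteq\F_1\cup\F_2$.

The pushes for a hub affect only that hub and its leaves. Hence its list consists of those of its leaves that are short when pulling ends. We claim that
\begin{equation}\tag{$*$}\label{key}
\text{every open hub $i\notin\F_2$ has a nonempty list.}
\end{equation}
Indeed, $i$ starts with no clients. If it receives one by a push, its list is nonempty. If it receives one by a pull, then the facility $y\in\F_2$ that caused the pull differs from $i$, so it was a short leaf of $i$. Leaves gain no clients from pulls, so $y$ is still short when pulling ends.

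\smallskip\noindent{\em (a) Cardinality.}
Let $i\in\F_I\setminus\F_2$. By~\eqref{key}, its list has a first leaf $y_1$. Nothing is pushed to $y_1$, so it is short at its turn and ends up empty. Thus $y_1\in\F_2\setminus\F_I$. Different hubs have different leaves, so $|\F_I\setminus\F_2|\le|\F_2\setminus\F_I|$.

\smallskip\noindent{\em (b) Lower bounds.}
An open hub $i$ is not short when pulling ends. Otherwise the while loop would have continued, with $y=i$ if $i\in\F_2$, and with a leaf given by~\eqref{key} if $i\notin\F_2$. Pushes take no clients from hubs, so $i$ meets its lower bound at the end. An unlisted leaf is not short, and no push affects it. A listed leaf is either emptied at its turn or is not short at that time, and its load does not change afterwards.

\smallskip\noindent{\em (c) Upper bounds.}
A pull adds a single client to a short facility. So, when pulling ends, the load of each facility $v$ is at most
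\begin{equation}\label{afterpull}
\max\{|\sigma_2^{-1}(v)|,\ \Lo_v\}\le\beta\Up_v .
\end{equation}
After that, $v$ receives at most one push. The push comes from a short facility, so it brings fewer than $\Lmax$ clients.

\smallskip\noindent{\em (d) Service cost.}
A client $j$ that is never pushed ends at $\sigma_1(j)$ or at $\sigma_2(j)$. Pulled clients stay at hubs, so a pushed client $j$ was never pulled. It therefore starts at $y_s=\sigma_2(j)$ in the list of some hub $i$, and ends at $y_t$ with $s<t\le l+1$. By the order of the list, and since $i$ is a hub nearest to $y_s$,
\begin{equation}\label{near}
c(y_t,i)\le c(y_s,i)\le c(y_s,\sigma_1(j))\le c_1(j)+c_2(j).
\end{equation}
Hence $c(j,y_t)\le c_2(j)+c(y_s,i)+c(i,y_t)\le2c_1(j)+3c_2(j)$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{main}:}
By Lemma~\ref{comb}(a)--(c) and~\eqref{uniform}, $AS_I$ opens at most $k$ facilities, respects the lower bounds and has violation $\beta+1$. Its opening cost is at most that of $\F_1$ plus that of $\F_2$. Taking the sum or the maximum of~(d) over the clients, according to the objective, and using~\eqref{relax}, we get
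\[
\Cost(AS_I)\le2\,\Cost(AS_1)+3\,\Cost(AS_2)\le(3\alpha+2\gamma)\,\OPT .
\]
Finally, $I_1$ and $I_2$ inherit their bounds from $I$, so a bound that is uniform in $I$ is uniform in the instance that keeps it. \qed

\section{Smaller Violation when $2\Lo_i\le\Up_i$}\label{secgap}

Suppose that one of the bounds is uniform and that $2\Lo_i\le\Up_i$ for all $i$. Then $2\Lmax\le\Up_v$ for all $v$. Take the given $\epsilon>0$ for the sum objectives, and $\epsilon=0$ for LUkS and LUkC. Run Algorithm~\ref{combine}, and call a facility $v$ {\em overloaded} if its final load exceeds $(\beta+\epsilon)\Up_v$.

By~\eqref{afterpull}, an overloaded facility must have received a push, so it is a listed leaf or a hub. If $v$ is a listed leaf or a hub outside $\F_2$, its load is at most $\Lo_v$ when pulling ends, and hence at most $2\Lmax\le\Up_v$ at the end. So every overloaded facility is a hub $i\in\F_2$. Let $z_i$ be the last leaf in its list, and let $B_i$ be the set of clients pushed from $z_i$ to $i$. Then $z_i$ is now empty. By~\eqref{afterpull}, and because $z_i$ was short,
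\begin{equation}\label{batch}
\epsilon\,\Up_i<|B_i|<\Lo_{z_i}.
\end{equation}
We add one step to the algorithm.

\begin{quote}
{\em Repair:} for each overloaded hub $i$, open $z_i$ and move any $\Lo_{z_i}$ clients from $i$ to $z_i$.
\end{quote}

\noindent{\bf Proof of Theorem~\ref{gap}:}
An overloaded hub $i$ has more than $\Up_i\ge\Lo_i+\Lo_{z_i}$ clients. So the repair is possible and leaves $i$ with at least $\Lo_i$ clients. By~\eqref{afterpull} and~\eqref{batch}, it leaves $i$ with at most $\beta\Up_i+|B_i|-\Lo_{z_i}<\beta\Up_i$ clients. The leaf $z_i$ gets exactly $\Lo_{z_i}\le\Up_{z_i}$ clients. Thus all lower bounds hold, and the violation is $\beta+\epsilon$. The closed leaves counted in the proof of Lemma~\ref{comb}(a) belong to hubs outside $\F_2$, so they stay closed. As each $z_i$ lies in $\F_2$, at most $|\F_2|$ facilities are open, all of them in $\F_1\cup\F_2$.

It remains to bound the service cost. No listed leaf of $i$ is closer to $i$ than $z_i$, so~\eqref{near} gives
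\begin{equation}\label{last}
c(i,z_i)\le c(i,\sigma_2(j))\le c_1(j)+c_2(j)\qquad\text{for all }j\in B_i .
\end{equation}

(i) By~\eqref{batch}, $\Lo_{z_i}\le\Up_i/2<|B_i|/(2\epsilon)$. So, by the triangle inequality and~\eqref{last}, the repair at $i$ increases the service cost by at most
\[
\Lo_{z_i}\,c(i,z_i)\le\frac1{2\epsilon}\sum_{j\in B_i}\bigl(c_1(j)+c_2(j)\bigr).
\]
The sets $B_i$ are disjoint. Hence, by~\eqref{relax}, the repairs add at most $\frac{\alpha+\gamma}{2\epsilon}\OPT$ to the bound in the proof of Theorem~\ref{main}. That bound already pays for opening all of $\F_1\cup\F_2$.

(ii) Let $r_1=\max_jc_1(j)$ and $r_2=\max_jc_2(j)$. Before the repair, every client $j$ assigned to $i$ is within distance $r_1+2r_2$ of $i$. This is clear if $i\in\{\sigma_1(j),\sigma_2(j)\}$. Otherwise $j\in B_i$, and it follows from $c(j,i)\le c_2(j)+c(\sigma_2(j),i)$ and~\eqref{last}. Moreover, $B_i\ne\emptyset$ by~\eqref{batch}, so $c(i,z_i)\le r_1+r_2$ by~\eqref{last}. A client moved by the repair is therefore within $2r_1+3r_2\le(3\alpha+2\gamma)\OPT$ of $z_i$. All other clients satisfy the same bound by Lemma~\ref{comb}(d). \qed

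\section{Conclusion and Future Work}\label{secend}

A lower bounded and an upper bounded clustering can be combined by a greedy loop followed by one sweep of each star. This proves the four theorems of~\cite{GGD} and lowers the factor in the main one from $7\alpha+2\gamma$ to $3\alpha+2\gamma$. Since at most $|\F_2|$ facilities are opened, an upper bounded algorithm that exceeds $k$ can also be used, with no further loss in cardinality.

For the sum objectives, $\epsilon$ cannot be removed from Theorem~\ref{gap} by an analysis that charges only to $AS_1$ and $AS_2$. Take $k=2$ and two facilities of zero opening cost at distance $1$, both with bounds $\Lo\ge2$ and $\Up=2\Lo$. Place $2\Lo$ clients at the first facility and one at the second. The optima of $I_1$ and $I_2$ are $1$ and $0$. A feasible solution to $I$, however, must open both facilities and pay at least $\Lo-1$. A true approximation for LUFL will thus need another lower bound on the optimum. We also leave open whether the assumption $\Lo_i\le\Up/2$ can be dropped from Corollary~\ref{true}, possibly with larger constants.

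\end{document}
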